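# Sharp Exponential Lower Bounds on the Width of Equivariant Multilayer Perceptrons for Classical Matrix Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant multilayer perceptron (EMLP) of Finzi, Welling and Wilson combines equivariant linear layers, bilinear layers and gates, and is defined for every matrix group. We ask how large its hidden representations must be. Let $n$ be large, let $p\ge4$, and let $G$ be $\mathrm{SL}(n)$, $\mathrm{Sp}(n)$, or $\mathrm O(s,t)$ with $s+t=n$ and $\min(s,t)\ge2\log_2n$. We construct an equivariant polynomial from tensors of rank at most $p$ to vectors, and an input distribution on a compact lower-dimensional set. On this task no EMLP beats the zero predictor unless a hidden layer contains an irreducible representation of dimension $p^{\Omega(n^2)}$. Depth, multiplicities and gate functions are unrestricted. In particular, tensor features must have rank $\Omega(n^2)$. The exponent is optimal up to a constant factor. For $\mathrm{SL}(n)$, a bound $e^{\Omega(n^2)}$ holds on data that an unconstrained network of polynomial size fits exactly. For orthogonal groups of every signature, including $\mathrm O(n)$, we prove the bound $p^{\Omega(n^2)}$ for exact computation with smooth gates.

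## 1. Introduction

Finzi et al. (2021) compute the equivariant linear layers of any matrix group from its generators. They also prove that such layers and gated nonlinearities cannot approximate a function as simple as the norm of a vector, and they add a bilinear layer to remove this obstruction. The resulting EMLP applies to noncompact groups such as the Lorentz and symplectic groups. Its hidden representation is chosen by a heuristic that divides a fixed number of channels among tensors of low rank.

Could a better choice of representations, more general bilinear layers, or more depth make this architecture both small and able to fit all equivariant polynomials? We show that for large noncompact classical groups they cannot. Our contributions are the following.

- For $\mathrm{SL}(n)$, $\mathrm{Sp}(n)$, and $\mathrm O(s,t)$ with $\min(s,t)\ge2\log_2n$, approximating equivariant polynomials of tensors of rank at most $p$, where $p\ge4$, requires a hidden irreducible representation of dimension $p^{\Omega(n^2)}$. For the Lorentz groups $\mathrm O(1,n-1)$ we obtain $2^{\Omega(n^2)}$ with inputs and outputs of rank $O(n)$.
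- For $\mathrm{SL}(n)$, we give data on which imposing equivariance layer by layer raises the size of the network from polynomial to $e^{\Omega(n^2)}$.
- For every $\mathrm O(s,t)$, almost every complete contraction of a suitable number $\Theta(n^2)$ of rank-three tensors needs width $2^{\Omega(n^2)}$ to be computed exactly with smooth gates.

To certify that the exponent $n^2\log p$ cannot be improved, we include a matching construction in the appendix.

## 2. Related Work

Many universality theorems for tensor product networks let the hidden representations grow with the target (Bogatskiy et al., 2020; Dym and Maron, 2021). For vector inputs, Villar et al. (2021) work with inner products instead. Pacini et al. (2025) study universality of deep equivariant networks, and Siegel et al. (2026) study approximation rates.

The closest lower bound on rank that we know is due to Maron et al. (2019). For the alternating group on $\mathbb R^n$, networks with pointwise nonlinearities need rank at least $(n-2)/2$. In algebraic complexity, exponential lower bounds are known for equivariant determinantal representations (Landsberg and Ressayre, 2015) and for circuits with permutation symmetry (Dawar and Wilsenach, 2021). These models do not include gates or arbitrary bilinear maps between representations of a Lie group. Derksen and Makam (2020) prove exponential lower bounds on the *degrees* of generating invariants of tensors. Degree does not bound width from below, because one bilinear layer can double it.

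Lawrence and Harris (2023) exhibit a nonpolynomial $\mathrm{SL}(2,\mathbb R)$-equivariant function that tensor product networks of any size fail to approximate. Our targets are polynomials. Large networks compute them exactly, and we determine how large.

We borrow several ideas. Cutting a computation at intermediate degree goes back to Hyafil (1979), and measuring spaces of partial derivatives to Nisan and Wigderson (1997). Derksen and Makam (2020) fix auxiliary tensors whose stabilizer is a torus with geometrically growing weights, and we use that device to disable gates. Our second moment estimate is of the type used by Welch (1974). The construction in Appendix D is an analogue of vector balancing (Bárány and Grinberg, 1981). It uses a positivity argument in the style of Yudin (1997) and the register technique of Ben-Or and Cleve (1992).

## 3. Background

**Groups and Tensors.** Let $V=\mathbb R^n$. The tensor space $T_{(a,b)}=V^{\otimes a}\otimes(V^*)^{\otimes b}$ has *rank* $a+b$. Our groups consist of real $n\times n$ matrices, so $n$ is even for $\mathrm{Sp}(n)$ and $s+t=n$ for $\mathrm O(s,t)$. Norms of tensors are Euclidean.

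We use the first fundamental theorems of invariant theory (Goodman and Wallach, 2009, Chapter 5). For the orthogonal and symplectic groups, invariant tensors are spanned by pairings of the indices using the identity, the invariant form and its inverse. The $\mathrm{SL}(n)$-invariant linear forms on $V^{\otimes a}$ are spanned by products of volume forms.

**Networks.** An EMLP is a composition $U_0\to U_1\to\dots\to U_L$ of maps between finite-dimensional continuous representations of $G$. Each map has one of the forms
$$
z\mapsto z_0+Az+B(z,z)\qquad\text{or}\qquad z\mapsto\Gamma(\sigma(z))\,z .
$$
In the first, $z_0$ is invariant, $A$ is any equivariant linear map, and $B$ is any equivariant bilinear map. The second is a *gate*. The invariant linear map $\sigma$ reads the scalar channels, and $\Gamma$ is an arbitrary function whose values are equivariant linear maps. The gate is *smooth* if $\Gamma$ is.

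This class contains the linear, bilinear and scalar-gated layers of Finzi et al. (2021). It also contains full Clebsch–Gordan products and, by gating a constant channel, arbitrary subnetworks acting on scalars.

**Irreducible Width.** The *irreducible width* of an EMLP is the largest dimension of a complex irreducible constituent of a hidden layer. It is at most the ordinary width, and it ignores multiplicities and depth.

It is also controlled by tensor rank. Matrix coefficients of inequivalent irreducibles are linearly independent. Those occurring in rank at most $k$ are polynomials of degree at most $k$ in the entries of $g$ and $g^{-1}$. Hence
$$
\sum_{\lambda\text{ occurring in rank}\,\le k}(\dim\lambda)^2\le\binom{2n^2+k}{k}.\tag{1}
$$
So for every $c>0$ there is $c'>0$ such that hidden rank at most $c'n^2$ implies irreducible width at most $2^{cn^2}$.

## 4. Lower Bounds on the Width

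A *task* is an equivariant polynomial $F$ together with a compactly supported input distribution for which $\mathbb E\|F\|^2=1$. A network $\Phi$ *fails* the task if
$$
\mathbb E\|\Phi-F\|^2=1+\mathbb E\|\Phi\|^2 .
$$
Such a network does no better than predicting zero. Its uniform error is at least $1$ on any set containing the support.

**Theorem 1.** *There are constants $c,C>0$ such that the following hold for all sufficiently large $n$.*

*(a) Let $G$ be $\mathrm{SL}(n)$, $\mathrm{Sp}(n)$, or $\mathrm O(s,t)$ with $\min(s,t)\ge2\log_2n$. For every $p\ge4$ there is a task, with at most $n^2$ input tensors of rank at most $p$ and with output in $V$, that is failed by every EMLP of irreducible width at most $p^{cn^2}$.*

*(b) Let $G=\mathrm O(s,t)$ with $\min(s,t)\ge1$. There is a task, with at most $Cn$ input tensors and with inputs and output of rank at most $Cn$, that is failed by every EMLP of irreducible width at most $2^{cn^2}$.*

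*Both tasks are failed by every EMLP whose hidden layers are sums of tensor spaces of rank at most $cn^2$.*

In part (b) the input and output have dimension only $2^{O(n\log n)}$. The next result shows that the difficulty can come from the equivariance constraint itself.

**Theorem 2.** *Let $G=\mathrm{SL}(n)$ with $n$ large, and let $m=n-\lceil8\log_2n\rceil$. There is a task, with at most $n^2$ inputs of rank at most $3$ and with output in $V$, that is failed by every EMLP of irreducible width less than $e^{m^2/9}$. A network of size polynomial in $n$, with unconstrained linear and bilinear layers, has zero error on the input distribution.*

For exact computation we need no assumption on the signature.

**Theorem 3.** *Consider EMLPs with smooth gates.*

*(a) Let $G=\mathrm O(s,t)$ with $n$ large, and let $N$ be even with $n^2/200\le N\le n^2/100$. Among the complete contractions of $N$ rank-three inputs, indexed by the perfect matchings of their $3N$ indices, at most a fraction $2^{-N/10}$ can be computed exactly with irreducible width at most $2^{N/10}$. For every $p\ge3$, some complete contraction of $N$ inputs of rank at most $p$ needs irreducible width greater than $p^{cn^2}$, where $c>0$ is absolute.*

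*(b) Let $G=\mathrm{SL}(n)$ with $n\ge3$, and let $N=n(n+1)/2$. Exactly computing the determinant of $N$ vectors in the $N$-dimensional space $\mathrm{Sym}^2V$ needs irreducible width at least $e^{n^2/9}$.*

The following complement shows that these exponents have the right order.

**Proposition 4.** *Let $G$ be $\mathrm{SL}(n)$, $\mathrm{Sp}(n)$ or $\mathrm O(s,t)$. Let $X,Y$ be sums of tensor spaces of rank at most $p$, where $p\ge2$. There is a representation $Z$ of dimension at most $(22p)^{2n^2}$, with constituents occurring in rank at most $14pn^2$, such that every equivariant polynomial $X\to Y$ is computed exactly by an EMLP without gates whose hidden layers all equal $X\oplus Y\oplus3Z$.*

In the setting of Theorem 1(a), the irreducible width needed to approximate all equivariant polynomials is therefore $p^{\Theta(n^2)}$. For fixed $p$, the rank needed is $\Theta(n^2)$.

## 5. What Narrow Networks Can Compute

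### 5.1 The Cut Constraint

Let a subgroup $H\le G$ act linearly on a Euclidean space $W$. Let $y=(y_1,\dots,y_N)\in W^N$ with $N\ge4$. For $S\subseteq[N]$, let $\mathcal M_S$ be the space of multilinear forms in $(y_i)_{i\in S}$. For $w\ge1$, let $\mathcal M_S^{\le w}$ be its largest $H$-submodule whose complex irreducible constituents all have dimension at most $w$.

Call $S$ *balanced* if $N/3\le|S|\le2N/3$, and put
$$
J_w=\sum_{S\text{ balanced}}\mathcal M_S^{\le w}\otimes\mathcal M_{[N]\setminus S}\ \subseteq\ \mathcal M_{[N]} .
$$
For a smooth function $\varphi(y)$, let $\varphi_S\in\mathcal M_S$ be the part of its Taylor series at $0$ that has degree one in each $y_i$ with $i\in S$ and degree zero in the others.

**Lemma 5.** *Let $\Phi$ be an EMLP of irreducible width at most $w$, and let $x:W^N\to U_0$ be affine and $H$-equivariant. Suppose that each gate is smooth or has constant argument on the inputs $x(y)$. Then every coordinate $\varphi$ of $\Phi(x(y))$ satisfies $\varphi_{[N]}\in J_w$.*

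**Proof:** Let $\mathcal J$ be the polynomial ideal generated by the spaces $\mathcal M_S^{\le w}$ with $S$ balanced. It is multihomogeneous, and $\mathcal J\cap\mathcal M_{[N]}=J_w$. Call $\varphi$ *good* if $\varphi_S\in\mathcal J$ whenever $|S|\ge N/3$. Good functions form a vector space, which contains the affine functions because $N/3>1$. We use two facts.

(i) If $\varphi,\varphi'$ are good and $|S|>2N/3$, then $(\varphi\varphi')_S\in\mathcal J$. Indeed,
$$
(\varphi\varphi')_S=\sum_{S=S_1\sqcup S_2}\varphi_{S_1}\varphi'_{S_2},
$$
and in every term one of the two sets has more than $N/3$ elements.

(ii) Let $z:W^N\to U$ be smooth and $H$-equivariant, where the constituents of $U$ have dimension at most $w$. For balanced $S$, the coordinates of $z_S$ lie in $\mathcal J$. Indeed, $z_S$ is equivariant, so its coordinates span a quotient of $U^*$.

We show by induction that the coordinates of each hidden layer are good. Those of the input are affine. Suppose the coordinates of a layer $z$ are good. Products of its scalar channels are $H$-invariant, so they are good by (i), (ii) and induction on the number of factors. The entries of $\Gamma(\sigma(z))$ are constant or agree to order $N$ with polynomials in these channels, so they are good too.

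For both kinds of layer, each coordinate of the next layer is thus a sum of products of two good functions. If that layer is hidden, (i) and (ii) show that its coordinates are good. If it is the output, (i) with $S=[N]$ gives the claim. ∎

### 5.2 Hard Invariants

Call $f\in\mathcal M_{[N]}$ *$w$-hard* if it is nonzero, $H$-invariant and orthogonal to $J_w$ in the tensor inner product. Appendices B and C give three sources of hard forms.

**Lemma 6.** *Let $H=\mathrm O(m)$ and $W=(\mathbb R^m)^{\otimes3}$, with $m$ large. Let $N$ be even with $m^2/200\le N\le m^2/100$, and let $w=2^{N/10}$. Let $f_M$ be the contraction along a uniformly random perfect matching $M$ of the $3N$ indices, and let $P$ be the orthogonal projection onto $J_w$. Then*
$$
\mathbb E\,\frac{\|Pf_M\|^2}{\|f_M\|^2}\le2^{-N/10},
$$
*and a $w$-hard form exists.*

**Lemma 7.** *There is a constant $C_0\ge2$ with the following property. Let $H=\mathrm O(m)$ and $W=(\mathbb R^m)^{\otimes d}$, with $m\ge125$. If $4\le N\le m^2$, $N$ is even, and $q=dN/m^2\ge C_0$, then a $q^{m^2/10}$-hard form exists.*

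**Lemma 8.** *Let $H=\mathrm{SL}(m)$ with $m\ge3$, let $W=\mathrm{Sym}^2\mathbb R^m$, and let $N=\dim W$. The form $\det(y_1,\dots,y_N)$ is $w$-hard for every $w<e^{m^2/9}$.*

Lemmas 6 and 7 combine as follows, with an absolute constant $c_0>0$.

> $(*)$ For $m,N$ as in Lemma 6 and every $p\ge3$, there is a $p^{c_0m^2}$-hard form for $\mathrm O(m)$ on tensors of some rank $d\le\max(3,p-1)$.

For $p$ above an absolute constant, take $d=p-1$ in Lemma 7, so that $q\ge(p-1)/200\ge\max(C_0,\sqrt p)$. For the finitely many other $p$, use Lemma 6 and decrease $c_0$.

**Proof of Theorem 3:** Apply Lemma 5 with $H=G$ and $x(y)=y$. Any multilinear form computed with irreducible width at most $w$ lies in $J_w$. Part (b) then follows from Lemma 8.

For $\mathrm O(n)$, the first claim of (a) follows from Lemma 6, because $f_M\in J_w$ makes the ratio there equal to $1$. The second follows from $(*)$: a hard form is a combination of contractions, so some contraction lies outside $J_w$.

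Finally, $\mathrm O(s,t)$ and $\mathrm O(n)$ are Zariski dense in conjugate copies of $\mathrm O(n,\mathbb C)$. A complex change of basis identifies their contractions and their complexified spaces $J_w$. Membership of a contraction in $J_w$ is therefore independent of the signature. ∎

## 6. From Exact Computation to Approximation

A missing Taylor coefficient does not by itself prevent approximation. We now use noncompactness to find inputs on which all gates are constant and the relevant output coordinate is homogeneous of degree exactly $N$.

Let $f$ be a $w$-hard form from Section 5.2. Thus $W\subseteq(\mathbb R^m)^{\otimes d}$, and $H$ is $\mathrm O(m)$ or $\mathrm{SL}(m)$.

**The Subgroups.** Choose an addition chain $\mathcal C$ for $N$. This is a set of positive integers containing $1$ and $N$ in which every element other than $1$ is a sum of two elements, possibly equal. Binary expansion gives one of size $r\le2\log_2N+1$, and of size $r=\log_2N+1$ when $N$ is a power of two.

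Split $V=V_1\oplus V_2\oplus E$, where $V_1=\mathbb R^m$ and $E$ has basis $\{e_a,e_{-a}:a\in\mathcal C\}$. For $\tau>0$, let $\gamma(\tau)$ fix $V_1\oplus V_2$ and send $e_{\pm a}$ to $\tau^{\pm a}e_{\pm a}$. We need $G$ to contain $\gamma(\tau)$, along with a copy of $H$ that acts in the standard way on $V_1$, preserves $V_2$ and fixes $E$ pointwise.

- For $\mathrm O(s,t)$ with $\min(s,t)\ge r$ and $m\le n/2-r$, take the $e_{\pm a}$ to be hyperbolic pairs and $V_1$ to be definite. Let $\mathrm O(m)$ fix $V_2$.
- For $\mathrm{Sp}(n)$ with $m\le n/2-r$, take symplectic pairs and an isotropic $V_1$. Let $\mathrm O(m)$ also act on a dual copy of $V_1$ inside $V_2$.
- For $\mathrm{SL}(n)$, let $\mathrm O(m)$ act on one line of $V_2$ by the determinant, or let $\mathrm{SL}(m)$ fix $V_2$.

In standard coordinates we can take the splitting orthogonal, and the $e_{\pm a}$ orthonormal, for the Euclidean inner product.

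**The Inputs.** The input $x(y)$ consists of the tensors $y_i\otimes e_1\in T_{(d+1,0)}$ for $i\in[N]$, together with the following constant tensors.

- The bilinear map $\alpha\in T_{(1,2)}$ with $\alpha(e_a,e_b)=e_{a+b}$ when $a,b,a+b\in\mathcal C$. It vanishes on all other pairs from a basis adapted to the splitting.
- If $H=\mathrm O(m)$, the inner product $\beta\in T_{(0,2)}$ of $V_1$, extended by zero.
- If $H=\mathrm{SL}(m)$, a basis $u_1,\dots,u_k$ of $V_2$ and the bivector $\omega=\sum_{a\in\mathcal C}e_a\wedge e_{-a}$.

These constant tensors are fixed by $H$ and by $\gamma(\tau)$. So $x$ is affine and $H$-equivariant, and
$$
x(\tau y)=\gamma(\tau)\,x(y).\tag{2}
$$
The input distribution is that of $x(y)$, with the $y_i$ independent and uniform on the unit sphere of $W$.

**The Target.** If $H=\mathrm O(m)$, write $f$ as a linear combination of contractions. Perform these contractions on the first $d$ indices of the first $N$ inputs, using the input $\beta$ in place of the metric.

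If $H=\mathrm{SL}(m)$, write $f$ as a combination of products of volume forms of $V_1$. Replace each of them by the volume form of $V$ contracted with $u_1\wedge\dots\wedge u_k\wedge\omega^{\wedge r}$. This $m$-form restricts to a nonzero multiple of the volume form of $V_1$.

In either case we obtain a $G$-equivariant polynomial on the whole input space, with values in $V^{\otimes N}$. After rescaling, its value at $x(y)$ is $f(y)\,e_1^{\otimes N}$. Now merge the $N$ remaining indices with the input $\alpha$, along a binary tree given by the addition chain. The result is an equivariant polynomial $F$ with values in $V$ and
$$
F(x(y))=f(y)\,e_N .
$$
Normalize $f$ so that $\mathbb Ef^2=1$.

**Lemma 9.** *Every EMLP $\Phi$ of irreducible width at most $w$ fails this task.*

**Proof:** By (2), every layer satisfies $z(\tau y)=\gamma(\tau)z(y)$. Suppose $z(y)$ is a polynomial. Then $\sigma(z(y))$ is a polynomial unchanged by $y\mapsto\tau y$, so it is constant. The next layer is then a polynomial as well. By induction, all layers are polynomials in $y$ and all gates have constant arguments. No regularity of $\Gamma$ is needed.

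The coordinate $\varphi(y)=\langle\Phi(x(y)),e_N\rangle$ satisfies $\varphi(\tau y)=\tau^N\varphi(y)$. Each of its multihomogeneous parts other than $\varphi_{[N]}$ therefore omits some $y_i$. Since $f$ is odd in $y_i$, such a part contributes nothing to $\mathbb E[\varphi f]$. Hence
$$
\mathbb E\langle\Phi,F\rangle=\mathbb E[\varphi_{[N]}f]=(\dim W)^{-N}\langle\varphi_{[N]},f\rangle .
$$
This is zero, because $\varphi_{[N]}\in J_w$ by Lemma 5 and $f$ is $w$-hard. ∎

**Proof of Theorem 1:** Put $m=\lfloor n/3\rfloor$.

For (a), let $N$ be the power of two in $(m^2/200,\,m^2/100]$. Then $r\le2\log_2n$, and $m\le n/2-r$ for large $n$. Apply Lemma 9 to the form given by $(*)$. There are $N+2$ inputs, each of rank at most $p$.

For (b), let $N=d$ be the least even integer with $N^2\ge C_0m^2$. Lemma 7 gives a $2^{m^2/10}$-hard form $f$. Use the single hyperbolic pair $e_{\pm1}$, and omit $\alpha$ and the merging step. The target then has values in $V^{\otimes N}$ and equals $f(y)e_1^{\otimes N}$ at $x(y)$. The proof of Lemma 9 applies with $e_1^{\otimes N}$ in place of $e_N$, since $\gamma(\tau)$ scales both by $\tau^N$.

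The statement about rank follows from (1) after decreasing $c$. ∎

**Proof of Theorem 2:** Here $N=m(m+1)/2\le n^2/2$, so $2r\le8\log_2n\le n-m$. Apply Lemma 9 to the determinant of Lemma 8, for which $d=2$. On the support of the distribution, $F$ is a fixed vector times an $N\times N$ determinant whose entries are linear in the input. The determinant has division-free arithmetic circuits of polynomial size (Berkowitz, 1984). Each operation of such a circuit is performed by one unconstrained linear or bilinear layer. ∎

## 7. Discussion

Bilinear layers give the EMLP all equivariant polynomials for the groups considered here. In the worst case, the price is a representation whose dimension is exponential in the dimension of the group. Adding depth or copies of small representations does not lower it.

The results have three limitations. They are asymptotic in $n$, and say nothing useful about $\mathrm O(1,3)$ or $\mathrm O(5)$. Our distributions live on lower-dimensional sets, so they obstruct uniform approximation but do not address mean squared error under a density. For the compact group $\mathrm O(n)$, we prove a bound only for exact computation, because Section 6 needs the scaling subgroup $\gamma$. We also leave open how the optimal rank depends on $p$.

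## A. Overview

Appendix B proves Lemmas 6 and 7 by showing that $J_w$ contains too few invariants. Appendix C proves Lemma 8 from the decomposition of an exterior power. Appendix D proves Proposition 4, and none of the lower bounds depend on it.

## B. Hard Invariants of the Orthogonal Group

Let $H=\mathrm O(m)$ and $W=(\mathbb R^m)^{\otimes d}$, and let $\mathcal I$ be the space of invariants in $\mathcal M_{[N]}$. Averaging over $H$ is the orthogonal projection onto $\mathcal I$, and it maps $J_w$ onto $J_w\cap\mathcal I$. So an invariant has the same projection onto $J_w$ as onto $J_w\cap\mathcal I$. In particular, a $w$-hard form exists whenever $J_w\cap\mathcal I\ne\mathcal I$.

For Haar-random $h\in\mathrm O(m)$, put $\mu_a=\mathbb E|\operatorname{tr}h|^a$. For even $a$ this is the dimension of the invariants in $(\mathbb R^m)^{\otimes a}$. An irreducible $\lambda$ of dimension at most $w$ occurs in that space with multiplicity
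$$
\mathbb E\big[\chi_\lambda(h)(\operatorname{tr}h)^a\big]\le w\mu_a .
$$
The irreducibles of $\mathrm O(m)$ are self-dual. Counting the invariants in each summand of $J_w$ by Schur's lemma gives
$$
\dim(J_w\cap\mathcal I)\le w^2K\sum_{N/3\le j\le2N/3}\binom Nj\mu_{dj}\,\mu_{d(N-j)},\tag{3}
$$
where $K$ is the number of irreducibles occurring in rank at most $dN$. These are labelled by partitions of size at most $dN$ with at most $m$ rows. Hence $K\le e^{O(\sqrt{dN})}$ and $K\le(dN+1)^m$.

### B.1 Proof of Lemma 6

Contractions span the invariants, so $\mu_{2b}\le(2b-1)!!$. Stirling's formula, with Cauchy–Schwarz for odd $a$, gives $\mu_a=O((a/e)^{a/2})$. Let $h_2$ be the binary entropy. Then
$$
\binom Nj\le2^{Nh_2(j/N)},\qquad\mu_{3j}\,\mu_{3(N-j)}=O\big((3N-1)!!\big)\,2^{-\frac32Nh_2(j/N)} .
$$
In the range of (3) we have $h_2(j/N)\ge h_2(1/3)>0.91$. So for large $m$,
$$
\dim(J_w\cap\mathcal I)\le w^2\,2^{-0.45N}\,(3N-1)!! .\tag{4}
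$$

Put $\ell=3N/2$. For two matchings, $\langle f_M,f_{M'}\rangle=m^{\operatorname{cyc}(M,M')}$, where $\operatorname{cyc}$ counts the cycles of their union. In particular $\|f_M\|^2=m^\ell$. We also have
$$
\sum_{M'}\zeta^{\operatorname{cyc}(M,M')}=\zeta(\zeta+2)\cdots(\zeta+2\ell-2).
$$
This follows by induction on $\ell$: one choice of partner for a fixed index closes a cycle, and the other $2\ell-2$ choices do not.

Let $Q=m^{-\ell}\,\mathbb E[f_Mf_M^\top]$. Taking $\zeta=m^2$ gives
$$
\operatorname{tr}Q^2=\frac{\prod_{i=0}^{\ell-1}(1+2i/m^2)}{(3N-1)!!}\le\frac{e^{\ell^2/m^2}}{(3N-1)!!}\le\frac{2^{0.04N}}{(3N-1)!!},
$$
because $\ell^2/m^2\le9N/400$. Let $P'$ be the projection onto $J_w\cap\mathcal I$. By Cauchy–Schwarz and (4),
$$
\mathbb E\frac{\|Pf_M\|^2}{\|f_M\|^2}=\operatorname{tr}(P'Q)\le\sqrt{\dim(J_w\cap\mathcal I)\operatorname{tr}Q^2}\le2^{(0.2-0.45+0.04)N/2}\le2^{-N/10}.
$$
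Some $f_M$ therefore lies outside $J_w$, so a $w$-hard form exists. ∎

### B.2 Proof of Lemma 7

Let $D=m(m-1)/2$. Matrix norms in this proof are Frobenius norms, so $\operatorname{tr}h=m-\|h-I\|^2/2$. The $C_i$ are absolute constants.

**Upper Bound on the Moments.** Let $u$ be uniform on a unit sphere $\mathbb S^k\subset\mathbb R^m$ with $k\ge1$, and let $v\in\mathbb R^m$. If $v'$ is a point of the sphere nearest to $v$, then $\|u-v'\|\le2\|u-v\|$. The geodesic distance from $u$ to $v'$ is thus at most $\pi\|u-v\|$. The exponential map of the sphere has Jacobian at most one, and $\operatorname{vol}(\mathbb S^k)\ge(2/\sqrt k)^k$. Therefore, for $\theta>0$,
$$
\mathbb Ee^{-\theta\|u-v\|^2}\le\frac1{\operatorname{vol}(\mathbb S^k)}\int_{\mathbb R^k}e^{-\theta\|\xi\|^2/\pi^2}d\xi\le(C_1m/\theta)^{k/2}.
$$
Given the previous columns, column $j$ of $h$ is uniform on a unit sphere of dimension $m-j$. Conditioning successively gives $\mathbb Ee^{-\theta\|h-I\|^2}\le(C_1m/\theta)^{D/2}$.

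When $\operatorname{tr}h\ge0$, we have $(\operatorname{tr}h)^b\le m^be^{-b\|h-I\|^2/(2m)}$. Since $-h$ has the same law as $h$,
$$
\mu_b\le2m^b(2C_1m^2/b)^{D/2}.\tag{5}
$$

**Lower Bound on the Moments.** The matrix exponential is $1$-Lipschitz on skew matrices, and it maps the ball of radius $\pi\sqrt m$ onto $\mathrm{SO}(m)$. For $0<\varepsilon\le1$, the group $\mathrm{SO}(m)$ is therefore covered by at most $(8/\varepsilon)^D$ balls of radius $\varepsilon\sqrt m$ centered in it. By invariance of Haar measure,
$$
\Pr\big[\|h-I\|\le\varepsilon\sqrt m\big]\ge\tfrac12(\varepsilon/8)^D .
$$
On this event $\operatorname{tr}h\ge m(1-\varepsilon^2/2)\ge me^{-\varepsilon^2}$. Taking $\varepsilon^2=1/q$ gives
$$
\dim\mathcal I=\mu_{dN}\ge C_2^{-m^2}m^{dN}q^{-D/2}.\tag{6}
$$

**Comparison.** Both moments in (3) have order at least $qm^2/3$. Use (5), (6), $N\le m^2$ and $K\le(qm^2+1)^m$, with $w=q^{m^2/10}$. For $m\ge125$ we get
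$$
\frac{\dim(J_w\cap\mathcal I)}{\dim\mathcal I}\le C_3^{m^2}\,q^{\,m^2/5+m-D/2}\le\big(C_3\,q^{-1/25}\big)^{m^2}.
$$
This is less than one when $C_0$ is large enough. ∎

## C. The Determinant of Quadratic Forms

We prove Lemma 8. For every $S$, the determinant lies in $\Lambda_S\otimes\mathcal M_{[N]\setminus S}$, where $\Lambda_S\cong\Lambda^{|S|}W^*$ is the space of alternating forms. The group $\mathrm{SL}(m)$ is closed under transposition, so orthogonal projections onto submodules are equivariant. Submodules with no common constituent are therefore orthogonal. It suffices to show that every constituent of $\Lambda^jW$ with $N/3\le j\le2N/3$ has dimension at least $e^{m^2/9}$.

By Littlewood's formula (Macdonald, 1995, I.8, Example 6), the constituents of $\Lambda^j(\mathrm{Sym}^2\mathbb C^m)$ are indexed by the sets $\mathcal A=\{a_1>\dots>a_k\}\subseteq[m]$ with sum $j$. The corresponding partition $\lambda$ has Frobenius coordinates $(a_1,\dots,a_k\mid a_1-1,\dots,a_k-1)$. Equivalently,
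$$
\{\lambda_i-i:i\in[m]\}=\mathcal A\cup\{-b:b\in[m]\setminus\mathcal A\}.
$$
In Weyl's dimension formula, the pairs of equal sign cancel against the denominator. This leaves
$$
\dim\lambda=\prod_{a\in\mathcal A}\ \prod_{b\in[m]\setminus\mathcal A}\frac{a+b}{|a-b|}.
$$
Each factor equals $(1+u)/(1-u)\ge e^{2u}$, where $u=\min(a,b)/\max(a,b)\ge ab/m^2$. The elements of $\mathcal A$ sum to $j$ and the others sum to $N-j$. Hence
$$
\log\dim\lambda\ge\frac{2j(N-j)}{m^2}\ge\frac{4N^2}{9m^2}\ge\frac{m^2}9 .\qquad\blacksquare
$$

## D. A Matching Construction

### D.1 Every Invariant Meets a Small Cut

Let $W_1,\dots,W_\ell$ be tensor spaces over $\mathbb C^n$ of rank at most $p$. Group some of the indices $1,\dots,\ell$ into disjoint pairs. Let $\mathcal S$ be the family of subsets of $[\ell]$ that contain exactly one index from each pair. Write $g_S$ for the action of $g\in\mathrm U(n)$ on the factors in $S$ alone.

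**Lemma 10.** *Let $0\ne f\in W_1\otimes\dots\otimes W_\ell$ satisfy $gf=(\det g)^\kappa f$ on $\mathrm U(n)$, with $\kappa\in\mathbb Z$. For some $S\in\mathcal S$, the vector $f$ has a nonzero component in an isotypic subspace of $g\mapsto g_S$ whose highest weight $\lambda$ satisfies*
$$
\|\lambda-\lfloor\kappa/2\rfloor\mathbf 1\|_1\le7pn^2 .
$$

**Proof:** Put $\delta=\pi/(4p)$ and $\Omega=\{g\in\mathrm U(n):\|\log g\|_{\rm op}<\delta\}$. Take one copy of the tensor product for each $S\in\mathcal S$. On their direct sum, and for $g$ near $\overline\Omega$, define
$$
v=\bigoplus_Sf,\qquad\rho(g)=e^{-\frac\kappa2\operatorname{tr}\log g}\bigoplus_Sg_S .
$$

*Positivity.* The number $\|\log g\|_{\rm op}$ is the largest angle through which $g$ moves a unit vector, so it is subadditive. For $g_1,g_2\in\Omega$ we can thus write $g_1^{-1}g_2=e^{2\xi}$, with $\xi$ skew-Hermitian and $\|\xi\|_{\rm op}<\delta$. By continuity on the connected set $\Omega^2$, we have $2\operatorname{tr}\xi=\operatorname{tr}\log g_2-\operatorname{tr}\log g_1$.

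Let $\xi_i$ be the action of $\xi$ on $W_i$, and let $\xi_S=\sum_{i\in S}\xi_i$. Since $e^{\xi_{[\ell]}}f=e^{\kappa\operatorname{tr}\xi}f$,
$$
\langle\rho(g_1)v,\rho(g_2)v\rangle=\sum_{S\in\mathcal S}\langle f,e^{\xi_S-\xi_{S^c}}f\rangle
=|\mathcal S|\Big\langle f,\prod_{\text{pairs }\{i,j\}}\cosh(\xi_i-\xi_j)\prod_{i\text{ unpaired}}\cosh(\xi_i)\,f\Big\rangle>0.\tag{7}
$$
The inequality holds because the arguments of $\cosh$ are commuting skew-Hermitian operators of norm less than $\pi/2$.

*A test function.* Let $\Delta=\sum_a\partial_a^2$ be the Laplacian of $\mathrm U(n)$, formed from a Frobenius-orthonormal basis $(X_a)$ of its Lie algebra. Then $\sum_aX_a^2=-nI$, and $\sum_a|(X_a)_{jk}|^2=1$ for all $j,k$.

The matrix $A(g)=\frac12(g+g^*)-(\cos\delta)I$ is positive definite exactly on $\Omega$. Set $\psi=(\det A)^{3n}$ on $\Omega$ and $\psi=0$ elsewhere. This function is $C^2$, because $\det A$ is smooth and vanishes on $\partial\Omega$. We claim that
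$$
\Delta\psi+\Lambda\psi\ge0,\qquad\Lambda=38p^2n^3.\tag{8}
$$

By conjugation invariance, it suffices to check this at $g=\operatorname{diag}(e^{i\theta_j})\in\Omega$. Put
$$
a_j=\cos\theta_j-\cos\delta,\qquad\tau=\sum_ja_j^{-1},\qquad b=\sin\delta,\qquad\phi=\log\det A .
$$
The $(j,k)$ entry of $\partial_aA=\frac12(gX_a-X_ag^*)$ has modulus $|(X_a)_{jk}\sin\frac{\theta_j+\theta_k}2|\le b\,|(X_a)_{jk}|$. Also $\Delta A=-\frac n2(g+g^*)$. Hence
$$
\Delta\phi=\operatorname{tr}(A^{-1}\Delta A)-\sum_a\operatorname{tr}\big((A^{-1}\partial_aA)^2\big)\ge-n\tau-b^2\tau^2 .
$$
From $\sin^2\theta_j\ge b^2-2a_j$ and Cauchy–Schwarz,
$$
|\nabla\phi|^2=\sum_j\frac{\sin^2\theta_j}{a_j^2}\ge\frac{b^2\tau^2}n-2\tau .
$$
Together these give
$$
\frac{\Delta\psi}\psi=9n^2|\nabla\phi|^2+3n\Delta\phi\ge6nb^2\tau^2-21n^2\tau\ge-\frac{19n^3}{b^2}.
$$
Since $b\ge1/(\sqrt2p)$, this proves (8).

*A small Casimir eigenvalue.* We have $\Delta\rho=-\mathsf C\rho$, where $\mathsf C$ is the Casimir operator of the Lie algebra action $d\rho$. On the isotypic subspace of highest weight $\lambda$, put $\nu=\lambda-\frac\kappa2\mathbf 1$. There $\mathsf C$ has eigenvalue
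$$
\sum_j\nu_j(\nu_j+n+1-2j)\ge\|\nu\|_2^2 .
$$
Let $u=\int\psi(g)\rho(g)v\,dg$. By (7), $u\ne0$. Integration by parts, (7) and (8) give
$$
\langle u,(\Lambda-\mathsf C)u\rangle=\iint\psi(g_1)\,(\Lambda\psi+\Delta\psi)(g_2)\,\langle\rho(g_1)v,\rho(g_2)v\rangle\,dg_1\,dg_2\ge0 .
$$
So $u$ has a nonzero isotypic component with eigenvalue at most $\Lambda$. The same holds for $v$, since $\rho$ preserves these subspaces. For that component,
$$
\|\lambda-\lfloor\kappa/2\rfloor\mathbf 1\|_1\le\sqrt{n\Lambda}+n/2\le7pn^2 .\qquad\blacksquare
$$

### D.2 Proof of Proposition 4

**Reduction.** Suppose $G$ is orthogonal or symplectic, with invariant form $\eta$. By the first fundamental theorem, each equivariant polynomial is a $\mathrm{GL}(n)$-equivariant polynomial in $(x,\eta,\eta^{-1})$. The last two arguments can be supplied as biases. By polarization it thus suffices to treat multilinear maps equivariant under $\tilde G=\mathrm{GL}(n)$ or $\mathrm{SL}(n)$, evaluated at inputs that may repeat.

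Put $R=7pn^2$. Let $Z$ contain one copy of each irreducible of $\tilde G$ that occurs in rank at most $2R$. These irreducibles are defined over $\mathbb R$. By (1),
$$
\dim Z\le\big(e(1+7p)\big)^{2n^2}\le(22p)^{2n^2}.
$$

**Splitting.** Consider the equivariant multilinear maps with at least two given arguments of rank at most $p$, and with values in a given tensor space of rank at most $2R$. After complexification, they form the space $\mathcal I$ of invariants in a tensor product with one factor for each argument and one for each output index. Pair two of the arguments. Pair up the output indices, leaving at most one unpaired.

The elements of $\mathcal I$ transform under $\mathrm U(n)$ by a fixed power $\det^\kappa$, with $\kappa=0$ if $\tilde G=\mathrm{GL}(n)$. Let $P_S$ be the orthogonal projection onto the isotypic subspaces described in Lemma 10. It preserves $\mathcal I$. By the lemma, no nonzero $f\in\mathcal I$ is orthogonal to all the spaces $P_S\mathcal I$, so these spaces span $\mathcal I$.

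An irreducible of highest weight $\lambda'$ occurs in rank $\|\lambda'\|_1$, and powers of the determinant are trivial on $\mathrm{SL}(n)$. Hence each element of $P_S\mathcal I$ is a sum of contractions, along at most $R$ indices, of an invariant on the side $S$ with an invariant on the other side. Each side has at least one argument and at most $R$ of the output indices.

Thus $\mathcal I$ is spanned by maps $B(F_1,F_2)$. Here $B$ is equivariant and bilinear, while $F_1,F_2$ are equivariant multilinear maps with fewer arguments and with values in rank at most $2R$. All these spaces of maps are complexifications of real ones, so the statement also holds over $\mathbb R$. Decomposing into irreducibles, we may take all the maps to have values in $Z$.

**Three Registers.** Keep the input $x$ and three registers $r_1,r_2,r_3\in Z$. We claim that for each equivariant multilinear $F$ with values in $Z$, some sequence of layers adds $F(x)$ to any chosen register and leaves the other two unchanged, whatever they contain.

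With at most one argument, a single affine layer does this. Otherwise it suffices to add a term $B(F_1,F_2)$ to, say, $r_3$. By induction on the number of arguments, we can perform
$$
\begin{aligned}
&r_1\mathrel{+}=F_1,&&r_3\mathrel{-}=B(r_1,r_2),&&r_2\mathrel{+}=F_2,&&r_3\mathrel{+}=B(r_1,r_2),\\
&r_1\mathrel{-}=F_1,&&r_3\mathrel{-}=B(r_1,r_2),&&r_2\mathrel{-}=F_2,&&r_3\mathrel{+}=B(r_1,r_2).
\end{aligned}
$$
This restores $r_1$ and $r_2$, and by bilinearity it changes $r_3$ by $B(F_1,F_2)$.

Finally, take each multilinear term of the target and each irreducible summand of $Y$ in turn. Compute that component in an empty register, add it to an accumulator in $Y$, and subtract it from the register again. Every hidden layer is $X\oplus Y\oplus3Z$. ∎
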